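# A Short Proof of a Corrected Localization Theorem for the Sun–Qiu Jump Detector

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Qiu (2007) detect jumps in a regression surface by combining a gradient threshold with zero-crossings of an estimated Laplacian. Their main theorem asserts that the Hausdorff distance between the detected and true jumps is almost surely of smaller order than the bandwidth. As printed, the theorem is false: it fails for the indicator of a square in Gaussian noise. We give a short, self-contained proof of the same conclusion under corrected hypotheses. The jump curves must be $C^1$, carry nonzero jumps, and cross the border of the region of comparison transversally. The threshold must lie below the jump signal, and above both the noise and the local nonlinearity of the surface. The errors must satisfy a tail condition. Counterexamples show that none of the five added conditions can be deleted. The proof needs no matrix inversion and only first-order expansions.

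**Key Words:** Edge detection; Hausdorff distance; Jump location curves; Local quadratic smoothing; Zero-crossing.

## 1 Introduction

A smoother with bandwidth $h$ spreads a jump over a band whose width is of order $h$. A large estimated gradient identifies this band. To locate the jump within $o(h)$, a detector must also find the middle of the band, which a sign change of the estimated Laplacian is meant to do.

In image processing, this use of the Laplacian goes back to Marr and Hildreth (1980). Haralick (1984) computed the required derivatives with discrete orthogonal polynomials, as we do below. Berzins (1984) studied how corners and nonlinear backgrounds displace zero-crossings, and two of our counterexamples exploit these effects. In statistics, Qiu and Yandell (1997) detected jump curves by local least squares. Goldenshluger, Tsybakov and Zeevi (2006) obtained optimal rates for a one-dimensional change-point from the zero of a smoothed second derivative.

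Sun and Qiu (2007), hereafter SQ, obtain both derivatives from one local quadratic fit. Their Theorem 3.1 claims an almost sure Hausdorff error of $o(h)$. Their proof, the only one we know, computes cofactors of a $6\times6$ matrix and expands the surface to fourth order. It ends with the bound $h$, rather than $o(h)$.

The printed statement cannot be proved, because it is false. In this paper we prove its conclusion, for the same detector and at the same rate, after adding five conditions on the curves, threshold, surface, errors and region of comparison. From SQ we keep the plan of using the threshold far from a curve and the sign change near it. The inequality for circular caps used below is equivalent to their inequality (13), which they state without proof.

Three observations keep the argument short. First, the sign of the estimated Laplacian is that of a covariance between the data and the squared distance from the center of the window. Second, the gradient can exceed the threshold only if the far side of the curve has enough kernel weight to dominate every error term. This handles even the windows that barely touch a curve. Third, Chebyshev's association inequality determines both the sign of the Laplacian beside the curve and its slope across the curve.

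Section 2 describes the detector, and Section 3 states the theorem. Section 4 gives the counterexamples, on which the proof does not depend. Section 5 concludes, and the two appendices contain the proof.

## 2 Jump Detection by a Local Quadratic Fit

At the pixels $p=(i/n,j/n)$, $1\le i,j\le n$, we observe
$$Z(p)=g(p)+\varepsilon(p).$$
The errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$. The surface $g$ is $C^1$ outside a closed set $D$, the union of the jump location curves. The kernel $K$ is a radially symmetric density, Lipschitz on $\mathbb R^2$ and zero outside the unit disc. Let $U$ have density $K$, and put $R=|U|$ and $s=ER^2$.

Write $h=h_n$ for the bandwidth and $m=nh$, and suppose that $m\to\infty$. The *window* of $p$ is the disc of radius $h$ about $p$. Its pixels are $p+hu$ with $u\in m^{-1}\mathbb Z^2$ and $|u|\le1$. Define the Riemann sums
$$\langle f\rangle=m^{-2}\sum_{u\in m^{-1}\mathbb Z^2}K(u)f(u),\qquad s_n=\frac{\langle|u|^2\rangle}{\langle1\rangle}\to s.$$

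### 2.1 The detection rule

Fit a quadratic to the data in the window of $p$ by least squares with weights $K(u)$. Let $M(p)$ be the length of its gradient at $p$, and let $L(p)$ be its Laplacian. The polynomials
$$1,\quad u_1,\quad u_2,\quad u_1u_2,\quad u_1^2-u_2^2,\quad |u|^2-s_n$$
span the quadratics. They are orthogonal for $\langle\cdot\rangle$, by the symmetries of the lattice and the choice of $s_n$. Only $u_1$ and $u_2$ have a nonzero gradient at the origin, and only the last has a nonzero Laplacian. Hence $L(p)$ is a positive multiple of $\Lambda(p)$, where
$$hM(p)=\frac{|\langle u\,Z(p+hu)\rangle|}{\langle u_1^2\rangle},\qquad \Lambda(p)=\big\langle(|u|^2-s_n)\,Z(p+hu)\big\rangle. \tag{1}$$

Given a threshold $T(p)$, the *label* of $p$ is $\operatorname{sign}\Lambda(p)$ if $M(p)>T(p)$, and $0$ otherwise. A pixel is *detected* if its label is at most $0$ and its eight neighbors have different signs, meaning that both $+1$ and $-1$ occur among their labels. The set of detected pixels is $\widehat D_n$.

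### 2.2 The threshold

Let $\alpha_n\to0$, let $z$ be the $1-\alpha_n$ quantile of $N(0,1)$, and put
$$t=z/m.$$
Let $\widehat\sigma\to\sigma$ almost surely. The estimated standard error of each fitted first derivative is
$$\widehat\sigma_n=\frac{\widehat\sigma\,\langle u_1^2K\rangle^{1/2}}{hm\,\langle u_1^2\rangle}\asymp\frac1{hm},$$
where $\asymp$ means that the ratio is eventually bounded away from $0$ and $\infty$.

We use the noncentral chi-square threshold analyzed in SQ's proof. Thus $T(p)$ is the $1-\alpha_n$ quantile of $|\nabla g(p)+\widehat\sigma_nN|$, where $N$ is standard bivariate normal and $\widehat\sigma_n$ is held fixed. Projection on the direction of $\nabla g(p)$, or on any direction if it vanishes, gives the first inequality below. The triangle inequality gives the second:
$$\widehat\sigma_nz\le T(p)-|\nabla g(p)|\le\widehat\sigma_n\sqrt{2\log(1/\alpha_n)}.$$
Since $z\sim\sqrt{2\log(1/\alpha_n)}$, almost surely and uniformly in $p$,
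$$h\{T(p)-|\nabla g(p)|\}\asymp t. \tag{2}$$
Nothing else about $T$ is used. In particular, $|\nabla g|$ may be replaced in the threshold by any estimate whose uniform error is almost surely $o(t/h)$.

## 3 Statistical Properties of the Detector

Call $q\in D$ *regular* if the following hold near $q$: the set $D$ is a $C^1$ arc passing through $q$; both $g$ and $\nabla g$ extend continuously to the arc from each side; and the two limits of $g$ differ. At a point of the arc, $g$ equals one of these limits. The point is counted with that side, and $\nabla g$ there means the limit from that side.

For a compact set $S\subset(0,1)^2$, consider these conditions.

**(C1)** Every point of $D\cap S$ is regular.

**(C2)** $h\to0$, $\sqrt{\log n}=o(z)$ and $z=o(m)$.

**(C3)** $g(p')-g(p)-(p'-p)\cdot\nabla g(p)=o(t)$, uniformly over $p$ in a neighborhood of $S$ and $p'$ in the window of $p$ on the same side of $D$.

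**(C4)** Either $Ee^{\lambda|\varepsilon|}<\infty$ for some $\lambda>0$, or there are constants $b_n=o(mz/\log n)$ such that, almost surely, $\max_p|\varepsilon(p)|\le b_n$ for all large $n$.

**(C5)** $S$ is the square $\widetilde\Omega_\rho=[\rho,1-\rho]^2$, where $0<\rho<1/2$, and the tangent line to $D$ at each point of $D\cap\partial S$ meets the interior of $S$.

Write $d$ for Euclidean distance and $d_H$ for Hausdorff distance. Suprema over empty sets are $0$.

**Theorem 3.1** *In the setting of Section 2, assume (C1)–(C4).*

*(i) Almost surely,*
$$\sup_{p\in\widehat D_n\cap S}d(p,D)+\sup_{q\in D\cap S}d(q,\widehat D_n)=o(h).$$

*(ii) If (C5) also holds, then almost surely*
$$\frac1h\,d_H\big(\widehat D_n\cap\widetilde\Omega_\rho,\;D\cap\widetilde\Omega_\rho\big)\to0.$$

Part (ii) is the conclusion of SQ's Theorem 3.1. Their hypotheses are finite error variance, four continuous derivatives of $g$ off the curves, one-sided limits of $\nabla g$, one-sided tangents to the curves, and, for some $\eta>0$,
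$$h\to0,\qquad(\log n)^{1/2+\eta}=o(m),\qquad\alpha_n\to0,\qquad t=O\big((\log n)^{-\eta}\big). \tag{3}$$
Our conditions compare with theirs as follows.

- Condition (C1) excludes corners, junctions and vanishing jumps from $S$. Part (i) still applies to surfaces with such points, once neighborhoods of them are removed from $S$.
- Condition (C2) follows from (3) if the last bound there is read as an exact order. SQ's display (17) needs a lower bound on the threshold, although none is assumed.
- Under (C1), two nearby points on one side are joined within that side by a path of comparable length. The remainder in (C3) is therefore $o(h)$, and (C3) is automatic if $h=O(t)$. If the second derivatives are bounded on each side, $h^2=o(t)$ suffices.
- Condition (C4) holds for Gaussian errors at every bandwidth. Finite variance alone suffices if the errors come from one infinite array and $n\log n=o(mz)$. Indeed, $\sum_n(2n-1)P(|\varepsilon|>n)<\infty$, so the Borel–Cantelli lemma allows $b_n=n$.
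- If all points of $D\cap(0,1)^2$ are regular, (C5) holds for almost every $\rho$. Tangency to a side occurs for a null set of $\rho$, by Sard's theorem. A failure at a vertex requires $D$ to cross a diagonal transversally there, and such crossings are countable.

In particular, assume (C1), (C5) and a finite exponential moment. Taking $m=(\log n)^{1/2+\eta}$ and $z=(\log n)^{(1+\eta)/2}$ gives the rate $o\{n^{-1}(\log n)^{1/2+\eta}\}$ announced by SQ.

## 4 Counterexamples

Each case below satisfies SQ's hypotheses and all but one of (C1)–(C5), yet violates the conclusion of Theorem 3.1(ii). Take $\rho=1/4$ and $K>0$ on the open unit disc, and write $e=(1,0)$. Unless stated otherwise, the errors are standard normal and $t=1/\log n$. All the error distributions are continuous, so almost surely $\Lambda$ never vanishes. Noise bounds come from Lemma A.1 unless another argument is given.

### 4.1 A corner: condition (C1)

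Let $g$ be the indicator of $[0.4,0.6]^2$, let $h=n^{-1/2}$, and put $q_n=(0.4+h\sqrt s,\,0.4)\in D$. For any pixels $p_n=q_n+o(h)$, formula (1) and symmetry give
$$\Lambda(p_n)\to E\big[(R^2-s)1\{U_1>-\sqrt s,\ U_2>0\}\big]=-\tfrac12E\big[(R^2-s)1\{U_1>\sqrt s\}\big]<0.$$
A detected pixel needs a neighbor with $\Lambda>0$. Hence $\liminf d(q_n,\widehat D_n)/h>0$ almost surely, whatever threshold is used.

### 4.2 A low threshold or heavy tails: conditions (C2) and (C4)

Let $g=1\{x>1/2\}$, $m=(\log n)^{0.6}$ and $\eta=0.05$. Take symmetric errors, and one of the following:

- $P(|\varepsilon|>x)=e^{-x}$ and $z=\log\log n$, which violates (C2);
- $P(|\varepsilon|>x)=(1+x)^{-3}$ and $t=(\log n)^{-\eta}$, which violates (C4).

Define $\xi_n$ by $P(|\varepsilon|>\xi_n)=1/n$. In both cases $mz+m^{3/2}=o(\xi_n)$. With probability tending to one, some pixel of $[0.3,0.4]^2$ has an error exceeding $\xi_n$ in absolute value. Let $q$ be the first such pixel in a fixed order. Given $q$, the other errors are independent and symmetric, with variance at most $\sigma^2$.

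Consider the $O(m)$ pixels $q+hre$ with $\sqrt s/2\le r\le(1+\sqrt s)/2$. By the variance bound and a union bound, the other errors contribute $O_P(m^{3/2})$ to $m^2\Lambda$ and $m^2\langle uZ\rangle$, uniformly on this segment. The error at $q$ contributes $(r^2-s_n)K(re)\varepsilon(q)$ and $-re\,K(re)\varepsilon(q)$, respectively. Also $m^2hT=O(mz)$.

Thus, with probability tending to one, $M>T$ throughout the segment, with $\Lambda>0$ at the two pixels at one end and $\Lambda<0$ at the two at the other. Walking from the positive end, the pixel after the last positive one is detected. Its distance from $D$ is at least $0.1-h$.

### 4.3 A curved background or a tangency: conditions (C3) and (C5)

Let $g=1\{x>x_0\}-(1-x)^2$. At a pixel with abscissa $x_0-\tau h$,
$$\Lambda=\big\langle(|u|^2-s_n)1\{u_1>\tau\}\big\rangle-c_nh^2+\text{noise},\qquad c_n\to\tfrac12\operatorname{Var}(R^2)>0. \tag{4}$$

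First take $x_0=1/2$ and $h=1/\log\log n$, so that $t=o(h^2)$ and (C3) fails. Along a row, $\Lambda$ is positive near $\tau=\sqrt s$ and negative for $1\le\tau\le2$. Consider the positive pixel with the largest $\tau\le2$, together with the next two pixels to its left. By (4), $\langle1\{u_1>\tau\}\rangle\ge ch^2$ at the first, for a constant $c>0$. This weight changes by only $O(1/m)=o(h^2)$ from one pixel to the next. At all three pixels,
$$h(M-|\nabla g|)=\frac{\langle u_11\{u_1>\tau\}\rangle}{\langle u_1^2\rangle}+o(t)$$
is therefore at least of order $h^2$, and $M>T$ by (2). The middle pixel is detected, at distance at least $h\sqrt s$ from $D$.

Next take $x_0=\rho$ and $h=n^{-1/4}$, so that only (C5) fails. Within $1/n$ of $D$, the first term of (4) is $O(1/m)$ by symmetry. The noise is $o(m^{-1}\log n)$, by Lemma A.1 applied with $z=\log n$. Both are $o(h^2)$, so $\Lambda<0$ there. By Lemma A.2(ii), $\Lambda$ stays negative at distances $o(h)$ to the right. Theorem 3.1(i) now shows that $\widehat D_n\cap\widetilde\Omega_\rho$ is eventually empty, although $D\cap\widetilde\Omega_\rho$ is a whole side of the square.

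## 5 Conclusions

Under (C1)–(C5), the Sun–Qiu detector has Hausdorff error $o(h)$ almost surely. None of these conditions can simply be dropped, although we do not claim that each is the weakest possible. Like SQ's proof, ours does not cover their bootstrap bandwidth or their particular quadrant-based estimate of the gradient in the threshold.

# Appendix

## A Two Lemmas

**Lemma A.1** *Assume (C2) and (C4). Let the numbers $w_n(u)$, $u\in m^{-1}\mathbb Z^2$, be uniformly bounded, vanish for $|u|>2$, and sum to zero. Then, almost surely,*
$$\max_p\Big|m^{-2}\sum_uw_n(u)\,\varepsilon(p+hu)\Big|=o(t),$$
*where $p$ ranges over the pixels farther than $2h$ from the border of the unit square.*

**Proof:** We use Bernstein's inequality (Boucheron, Lugosi and Massart 2013, Section 2.8). If the $X_i$ are independent and $\sum_iE|X_i|^k\le k!\,vb^{k-2}/2$ for all integers $k\ge2$, then
$$P\Big(\Big|\sum_i(X_i-EX_i)\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2bx}\Big).$$
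In the first case of (C4), this applies to $w_n(u)\varepsilon(p+hu)$ with $v=O(m^2)$ and $b=O(1)$. In the second, replace $\varepsilon$ by $\varepsilon1\{|\varepsilon|\le b_n\}$, which almost surely changes nothing for large $n$. The sum remains centered because the weights sum to zero, and now $v=O(m^2)$ and $b=O(b_n)$.

Fix $\delta>0$ and take $x=\delta m^2t=\delta mz$. In both cases (C2) and (C4) give $(v+bx)/x^2=o(1/\log n)$, so the probability is $O(n^{-4})$. Sum over the pixels and apply the Borel–Cantelli lemma. □

Put $e=(1,0)$ and $\psi_n(u)=(|u|^2-s_n)K(u)$. Lemma A.1 applies to the weights
$$u_1K(u),\qquad u_2K(u),\qquad\psi_n(u),\qquad m\{\psi_n(u-e/m)-\psi_n(u)\},$$
the last being bounded because $K$ is Lipschitz. Fix an outcome for which these bounds, their versions under the symmetries of the lattice, and (2) all hold. The rest of the proof is deterministic.

We need one form of Chebyshev's association inequality. If $f$ is nondecreasing, strictly increasing on $[\sqrt s,1]$, and $E|f(R)|<\infty$, then
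$$E[(R^2-s)f(R)]=E\big[(R^2-s)\{f(R)-f(\sqrt s)\}\big]>0. \tag{5}$$
Indeed, the last integrand is nonnegative, and it is positive on the event $R>\sqrt s$, which has positive probability.

Let $V$ be a small closed disc centered at a point of $S$. If the center is not in $D$, choose $V$ to miss $D$. Otherwise, by (C1) and a symmetry of the lattice, we may suppose that near $V$ the set $D$ is a $C^1$ graph $x=\phi(y)$, across which $g$ jumps upward from left to right. Put $\kappa=1$ on the left side and $\kappa=-1$ on the right.

**Lemma A.2** *Assume (C1)–(C4). Let $p=p_n\in V$ be pixels, defined for infinitely many $n$. The following hold for all large such $n$.*

*(i) If $d(p,D)/h$ is bounded away from zero and $M(p)>T(p)$, then the window of $p$ meets $D$ and $\kappa(p)\Lambda(p)>0$.*

*(ii) If $d(p,D)=o(h)$, then $M(p)>T(p)$ and $\Lambda(p+e/n)<\Lambda(p)$.*

**Proof:** It suffices to rule out a subsequence along which an assertion fails. Passing to a further subsequence, suppose that $p\to q$, that $d(p,D)/h\to\tau\in[0,\infty]$, and that $\kappa=\kappa(p)$ is constant. If $q\in D$, let $J>0$ be the jump size at $q$.

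Let $A$ be the set of $|u|\le1$ for which $p+hu$ and $p$ lie on opposite sides of $D$, and put $a=\langle1_A\rangle$. If $q\notin D$, then $A$ is eventually empty and the terms containing $J$ below are absent. By (C1) and (C3), uniformly in $|u|\le1$,
$$g(p+hu)=g(p)+hu\cdot\nabla g(p)+\kappa\{J+o(1)\}1_A(u)+o(t).$$
Substituting in (1) and using Lemma A.1 gives
$$hM(p)=\Big|h\nabla g(p)+\kappa J\frac{\langle u1_A\rangle}{\langle u_1^2\rangle}\Big|+o(a)+o(t), \tag{6}$$
$$\kappa\Lambda(p)=J\big\langle(|u|^2-s_n)1_A\big\rangle+o(a)+o(t). \tag{7}$$
If $\tau<1$, then, since $D$ is $C^1$, the set $A$ agrees outside a strip of width $o(1)$ with a cap $\{u\cdot\nu>\tau\}$, for a fixed unit vector $\nu$. Riemann sums over $A$ then converge to integrals over this cap.

(i) Here $\tau>0$. If $M(p)>T(p)$, then (2) and (6) force $t=O(a)$. In particular $a>0$, so the window meets $D$ and $\tau\le1$. Both error terms in (7) are now $o(a)$, and it remains to show that
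$$\liminf\ \big\langle(|u|^2-s_n)1_A\big\rangle/a>0.$$
If $\tau>\sqrt s$, this is immediate, because $|u|^2-s_n\ge\tau^2-s-o(1)$ on $A$. If $0<\tau\le\sqrt s$, then $a$ is bounded and the numerator tends to $E[(R^2-s)f(R)]$, where
$$f(r)=\pi^{-1}\arccos\{\min(1,\tau/r)\}$$
is the fraction of the circle of radius $r$ lying in the cap. This limit is positive by (5).

(ii) Here $\tau=0$ and the cap is a half-disc. By (6), $hM(p)\to J\,E\max(U_1,0)/EU_1^2>0$, whereas $hT(p)\to0$ by (2).

For the second assertion, the fourth set of weights above shows that the noise in $m\{\Lambda(p+e/n)-\Lambda(p)\}$ is $o(1)$. The remaining part is
$$m^{-1}\sum_u\psi_n(u)\{g(p+hu+e/n)-g(p+hu)\}.$$
The increments that do not cross $D$ are $O(1/n)$ each, and contribute $O(h)$ in total. In the row $u_2=v$, exactly one increment crosses $D$. It equals $J+o(1)$ and occurs at $u_1=\gamma v+o(1)$, where $\gamma$ is the value of $\phi'$ at $q$. Since $R$ has density $2\pi rK(re)$, the expression tends to
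$$J\int_{\mathbb R}\{(1+\gamma^2)v^2-s\}K(\gamma v,v)\,dv=\frac{J}{\pi\sqrt{1+\gamma^2}}\,E\Big[\frac{R^2-s}{R}\Big].$$
This is negative by (5) with $f(r)=-1/r$. □

The sequence in Lemma A.2 is arbitrary, so its conclusions are uniform: a violating pixel for each of infinitely many $n$ would form a violating sequence.

## B Proof of Theorem 3.1

**Part (i).** Cover $S$ by finitely many discs $V'$, each concentric with a disc $V$ as above and of half its radius. It suffices to treat one $V'$. If $V$ misses $D$, Lemma A.2(i) shows that eventually all labels in $V$ are $0$, so nothing in $V'$ is detected.

Otherwise, call a pixel of $V$ *wrong* if $M>T$ and $\kappa\Lambda\le0$ there. Let $r_n$ be the largest distance from a wrong pixel to $D$, with $r_n=0$ if there is none. Lemma A.2(i) gives $r_n=o(h)$.

A detected pixel in $V'$ has neighbors labeled $+1$ and $-1$. Either they lie on opposite sides of $D$, or one of them is wrong. In both cases the detected pixel is within $r_n+2/n=o(h)$ of $D$.

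Conversely, let $q\in D\cap V'$. In the row nearest to $q$, take the pixels within horizontal distance $C(r_n+1/n)$ of $q$. Choose $C$, depending only on $\max|\phi'|$, so that the first lies to the left of $D$, the last two lie to the right, and these three are farther than $r_n$ from $D$. By Lemma A.2(ii), $M>T$ throughout this segment, and $\Lambda$ strictly decreases along it. The three pixels are not wrong, so $\Lambda$ is positive at the first and negative at the last two. The first pixel with $\Lambda\le0$ therefore has left neighbor labeled $+1$ and right neighbor labeled $-1$. It is detected, and its distance from $q$ is $o(h)$, uniformly in $q$.

**Part (ii).** Regularity is an open condition on the closed set $D$, so part (i) applies to a slightly larger square. Let $0<\epsilon_n=o(h)$ bound both suprema for that square.

There is a constant $C$ with the following property. For small $\epsilon$, every $q\in D$ within $\epsilon$ of $S$ lies within $C\epsilon$ of a point $q'\in D$ whose closed $\epsilon$-disc is contained in $S$. Indeed, near a point of $D\cap\partial S$, condition (C5) gives a direction along $D$ in which the signed inward distance from each side through that point increases at a rate bounded below. Finitely many such neighborhoods cover $D\cap\partial S$. The rest of $D$ stays a positive distance from $\partial S$, and there we take $q'=q$.

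Apply this with $\epsilon=\epsilon_n$. A point of $\widehat D_n\cap S$ is within $\epsilon_n$ of some $q\in D$, and hence within $(C+1)\epsilon_n$ of $q'\in D\cap S$. For $q\in D\cap S$, some detected pixel is within $\epsilon_n$ of $q'$. That pixel lies in $S$ and is within $(C+1)\epsilon_n$ of $q$. Therefore
$$d_H\big(\widehat D_n\cap\widetilde\Omega_\rho,\;D\cap\widetilde\Omega_\rho\big)\le(C+1)\epsilon_n=o(h).\qquad\square$$
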